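\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\wb}{\overline{\w}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\lb}{\mathcal{L}}
\newcommand{\Ex}{\mathscr{E}}
\newcommand{\Eh}{\widehat{\mathscr{E}}}

\title{Excess Risk Bounds for Exp-concave Losses\\ from Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
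Mahdavi and Jin showed that empirical risk minimization with a Lipschitz
exp-concave loss in $d$ dimensions has excess risk $O(d\log n/n)$ with high
probability. We prove this theorem from first principles in half a page. The proof
applies Markov's inequality once, to an average over the whole domain. It needs no
variance bound, concentration theorem, symmetrization or covering number. It
improves their constants and, like Mehta's later proof, does without their
assumption on the data distribution. One more application of Markov's inequality
gives the corresponding bound for their online algorithm.
\end{abstract}

\section{Introduction}

We consider learning a linear predictor from i.i.d.\ examples $z_i=(\x_i,y_i)$,
$i=1,\ldots,n$, where $\x_i\in\R^d$, $\|\x_i\|\leq 1$ and $|y_i|\leq 1$. Predictors
are taken from the ball $\W=\{\w\in\R^d:\|\w\|\leq R\}$, and the loss of $\w$ on
$z=(\x,y)$ is $f(\w,z)=\ell(y\w^{\top}\x)$. On $[-R,R]$, the function $\ell$
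satisfies $|\ell'|\leq G$ and is $\alpha$-exp-concave, meaning that
$e^{-\alpha\ell}$ is concave. Thus each $f(\cdot,z)$ is $G$-Lipschitz and
$\alpha$-exp-concave on $\W$, and in particular convex.

Let $\w_*$ minimize the risk $\lb(\w)=\E f(\w,z)$ over $\W$. The excess loss, the
excess risk and the empirical excess risk are
\[
X_{\w}(z)=f(\w,z)-f(\w_*,z),\qquad \Ex(\w)=\E X_{\w}(z),\qquad
\Eh(\w)=\frac1n\sum_{i=1}^n X_{\w}(z_i).
\]
The main theorem of Mahdavi and Jin~\cite[Theorem~1]{MJ} bounds the excess risk of
the empirical minimizer by $O(d\log n/n)$ with high probability, under an extra
assumption on the distribution. Their argument combines Talagrand's inequality,
symmetrization, contraction, Bernstein's inequality on a net, and peeling. Our aim
is to prove the theorem with none of these tools.

The closest earlier work, and the simplest proof we know of, is due to
Mehta~\cite[Theorem~1]{Mehta}, who also removed the extra assumption. He passes
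from exp-concavity to the central condition
$\E e^{-\alpha X_{\w}}\leq 1$~\cite{vanErven}, and then runs the analysis
of~\cite{MW} on an $\epsilon$-net. That analysis bounds an exponential moment by
way of Kemperman's general moment problem, with perturbation arguments for the
degenerate cases. Alternatively, one can convert the central condition into a
variance bound and apply Bernstein's inequality at each point of a net
(see~\cite[Lemmas~2 and~3]{Mehta}). Vijaykumar~\cite{Vijaykumar} reaches the same
rate through symmetrization, contraction and covering. Yang, Li and
Zhang~\cite{YLZ} treat smooth losses with a net and a vector concentration
inequality. Under further conditions on the loss, the factor $\log n$ has been
removed, both in expectation~\cite{KL,GS} and, by chaining and Talagrand's
inequality, with high probability~\cite{PZ}.

Our proof has two steps. First, the inequality
\begin{equation}\label{eqn:scalar}
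3s\leq 2+s^2+\log s\qquad (s\geq 1/2)
\end{equation}
gives the required exponential moment directly. It takes the place of the moment
problem, or of the variance bound together with Bernstein's inequality. Second, we
average over $\W$ and observe that every point lies in a copy of $\W$ shrunk by a
factor $n$. This takes the place of constructing a net, counting it and taking a
union bound.

Both steps have antecedents. Obtaining the central condition from convexity goes
back to Li~\cite{Li}. Bounds of the type of our Lemma~\ref{lem:moment} appear
in~\cite{MW,GM} and descend from comparisons of the Kullback--Leibler and Hellinger
divergences~\cite{BM}. In the language of~\cite{MW}, (\ref{eqn:scalar}) is an
explicit dual feasible point. Averaging before applying Markov's inequality is the
basic PAC-Bayesian device~\cite{McAllester,Zhang}. The shrunken copy comes from
Blum and Kalai's analysis of universal portfolios~\cite{BK}, and was used for
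exp-concave regret bounds in~\cite{HAK}. Our contribution is the short argument
obtained by combining these ideas. We also treat the online algorithm of~\cite{MJ},
for which related guarantees are given in~\cite{MZJ,Mehta}. There we let the
curvature of the loss cancel the variance, as in~\cite{HZC}, so that no peeling is
needed.

\section{The Algorithms}

In the batch setting the learner returns any empirical minimizer
\begin{equation}\label{eqn:erm}
\wh\in\mathop{\arg\min}_{\w\in\W}\ \frac1n\sum_{i=1}^n f(\w,z_i).
\end{equation}
The only property of $\wh$ that we use is $\Eh(\wh)\leq 0$.

In the online setting the learner runs Algorithm~\ref{alg:online}, the variant of
the online Newton step~\cite{HAK} proposed in~\cite{MJ}. We have multiplied the
objective of their $i$th update by $i$, which leaves the iterates unchanged. We have
also restored the chain-rule factor $y_i$, which their formula for the gradient
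omits.

\begin{algorithm}[h]
\caption{The online method of~\cite{MJ}}\label{alg:online}
\begin{algorithmic}[1]
\STATE Given $\eta_1>0$ and $a>0$, set $\w_1=\mathbf{0}$ and $\M_0=a\I$
\FOR{$i=1,\ldots,n$}
\STATE $\M_i=\M_{i-1}+\x_i\x_i^{\top}$ and
$\vv_i=\nabla f(\w_i,z_i)=\ell'(y_i\w_i^{\top}\x_i)\,y_i\x_i$
\STATE $\w_{i+1}=\arg\min_{\w\in\W}\ \eta_1\langle\w,\vv_i\rangle
+\frac12\|\w-\w_i\|_{\M_i}^2$, where $\|\uu\|_{\M}^2=\uu^{\top}\M\uu$
\ENDFOR
\RETURN $\wb=\frac1n\sum_{i=1}^n\w_i$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Logarithms are natural, and both results are stated in terms of the constant
\[
C=\max\left(\frac{6}{\alpha},\ 9GR\right).
\]
We begin with the batch bound, which holds for every distribution of the examples.

\begin{thm}\label{thm:batch}
For any $t>0$, with probability at least $1-e^{-t}$,
\[
\Ex(\w)\leq 3\,\Eh(\w)+C\,\frac{t+1+d\log n}{n}\qquad\text{for all }\w\in\W.
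\]
On this event every solution of~(\ref{eqn:erm}) satisfies
$\lb(\wh)-\lb(\w_*)\leq C(t+1+d\log n)/n$.
\end{thm}

\begin{remark}\label{rem:batch}
Theorem~\ref{thm:batch} implies~\cite[Theorem~1]{MJ}, constants included. That
theorem assumes
$\E[\ell'(y\w_*^{\top}\x)^2\x\x^{\top}]\succeq\theta\,\E[\x\x^{\top}]$ for some
$\theta>0$. It asserts that, with probability $1-2\lceil\log_2 n\rceil e^{-t}$,
\[
\Ex(\wh)\leq\left(GR[32\rho_0+28]+3\right)\frac{t+2+d\log n}{n},
\]
for a constant $\rho_0\geq 32\gamma$, where
$\gamma=\max(1,\,G^2/\theta,\,G/(\alpha\theta R))$. If $\x=\mathbf 0$ almost surely,
then $\Ex\equiv 0$. Otherwise the assumption forces $\theta\leq G^2$, so
$\gamma GR\geq\max(GR,1/\alpha)$ and $C\leq 9\gamma GR$. Their leading constant
exceeds $1024\gamma GR$. Our failure probability is also smaller when $n\geq 2$, and
for $n=1$ their bound follows from $\Ex\leq 2GR$.
\end{remark}

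For the online algorithm we assume that, for some $\theta>0$,
\begin{equation}\label{eqn:assumption}
\E\left[\nabla f(\w,z)\nabla f(\w,z)^{\top}\right]\succeq\theta\,\E[\x\x^{\top}]
\qquad\text{for all }\w\in\W.
\end{equation}
For labels $y=\pm1$ this is exactly Assumption~(II) of~\cite{MJ}. For real labels it
is that assumption with the factor $y$ restored in the gradient.

\begin{thm}\label{thm:online}
Assume~(\ref{eqn:assumption}), and run Algorithm~\ref{alg:online} with
$\eta_1\geq C/\theta$ and $a>0$. For any $t>0$, with probability at least
$1-e^{-t}$,
\[
\lb(\wb)-\lb(\w_*)\leq\frac1n\left[\frac{aR^2}{2\eta_1}
+\frac{\eta_1G^2d}{2}\log\left(1+\frac{n}{ad}\right)+Ct\right].
\]
\end{thm}

\begin{remark}
The step size in~\cite{MJ} is $\eta_1=\max(1,3/(\theta\beta))$ with
$\beta\leq\frac12\min(\alpha,1/(4GR))$, and it is admissible because
$3/\beta\geq C$. Theorem~\ref{thm:online} is then at least as strong, term by term,
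as the inequality reached in~\cite[Section~4.2]{MJ} just before $a$ is substituted.
We compare with that inequality because the closed form printed as their Theorem~2
omits the initialization term and lacks the factor $1/n$ on its last term,
$3GR(2\gamma+1)t$. Our coefficient of $t$ satisfies $C\leq 3GR(2\gamma+1)$.
\end{remark}

\section{Analysis}

The proof of Theorem~\ref{thm:batch} is given in full in
Section~\ref{sec:batch}. Two computations needed only for the online algorithm are
placed in the appendix. Throughout, let
\[
\lambda=\frac3C=\min\left(\frac{\alpha}{2},\ \frac{1}{3GR}\right).
\]
The function $e^{-2\lambda f(\cdot,z)}$ is concave, since it is a positive concave
function raised to the power $2\lambda/\alpha\leq 1$.

\subsection{Proof of Theorem~\ref{thm:batch}}\label{sec:batch}

We first bound an exponential moment at a fixed predictor.

\begin{lemma}\label{lem:moment}
For every $\w\in\W$, we have $\E e^{-\lambda X_{\w}}\leq 1-\Ex(\w)/C$.
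\end{lemma}

\begin{proof}
Put $s=e^{-\lambda X_{\w}}$. A concave function lies below its tangent at $\w_*$,
and $\w_*$ minimizes $\lb$ over $\W$, so
\[
\E s^2\leq\E\left[1-2\lambda\langle\nabla f(\w_*,z),\w-\w_*\rangle\right]
=1-2\lambda\langle\nabla\lb(\w_*),\w-\w_*\rangle\leq 1.
\]
Also $s\geq 1/2$, because $\lambda X_{\w}\leq 2\lambda GR\leq 2/3<\log 2$.
Inequality~(\ref{eqn:scalar}) holds because $2+s^2+\log s-3s$ vanishes at $s=1$ and
has derivative $(2s-1)(s-1)/s$. Taking expectations in~(\ref{eqn:scalar}) gives
$3\,\E s\leq 3-\lambda\Ex(\w)$.
\end{proof}

Now define
\[
\Phi(\w)=\frac nC\left(\Ex(\w)-3\Eh(\w)\right)
=\frac{n\Ex(\w)}{C}-\lambda\sum_{i=1}^nX_{\w}(z_i).
\]
By independence, Lemma~\ref{lem:moment} and $1-u\leq e^{-u}$, we have
$\E e^{\Phi(\w)}\leq 1$ for each $\w$. Let $\mu$ be the uniform probability measure
on $\W$. Then $\E\int e^{\Phi}\,d\mu\leq 1$, so by Markov's inequality
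\[
\int_{\W}e^{\Phi}\,d\mu\leq e^t\qquad\text{with probability at least }1-e^{-t}.
\]
Suppose that this event occurs, and take any $\w\in\W$. The set
$(1-\frac1n)\w+\frac1n\W$ is contained in $\W$, has $\mu$-measure $n^{-d}$, and lies
within distance $2R/n$ of $\w$. Since $\Phi$ is $(4nG/C)$-Lipschitz, on this set
$\Phi\geq\Phi(\w)-8GR/C\geq\Phi(\w)-1$. Therefore
\[
n^{-d}e^{\Phi(\w)-1}\leq\int_{\W}e^{\Phi}\,d\mu\leq e^t .
\]
Taking logarithms gives $\Phi(\w)\leq t+1+d\log n$, which is the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:online}}

Write $\E_i$ for expectation conditional on $z_1,\ldots,z_{i-1}$, and set
\[
\uu_i=\w_i-\w_*,\qquad r_i=\langle\vv_i,\uu_i\rangle,\qquad
q_i=\langle\x_i,\uu_i\rangle^2,\qquad Y_i=r_i-\frac{q_i}{2\eta_1}.
\]
The first lemma below is the usual potential calculation for the online Newton
step~\cite{HAK,MJ}. The second is the analogue of Lemma~\ref{lem:moment}.

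\begin{lemma}\label{lem:path}
For every sequence of examples,
\[
\sum_{i=1}^nY_i\leq\frac{aR^2}{2\eta_1}
+\frac{\eta_1G^2d}{2}\log\left(1+\frac{n}{ad}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:conditional}
Under the hypotheses of Theorem~\ref{thm:online}, we have
$\E_ie^{-Y_i/C}\leq 1-\Ex(\w_i)/C$.
\end{lemma}

Since $\w_i$ depends only on $z_1,\ldots,z_{i-1}$, applying
Lemma~\ref{lem:conditional} for $i=n,\ldots,1$ gives
\[
\E\exp\left(\frac1C\sum_{i=1}^n\left(\Ex(\w_i)-Y_i\right)\right)\leq 1.
\]
By Markov's inequality, $\sum_i\Ex(\w_i)\leq\sum_iY_i+Ct$ with probability at least
$1-e^{-t}$. Convexity gives $n\Ex(\wb)\leq\sum_i\Ex(\w_i)$, and
Lemma~\ref{lem:path} finishes the proof. \qed

\section{Conclusions and Future Work}

The high-probability rate $O(d\log n/n)$ for exp-concave empirical risk minimization
follows from a tangent plane, one scalar inequality and Markov's inequality. The
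proof never uses the linear form of the predictor. It applies verbatim to any
differentiable $G$-Lipschitz, $\alpha$-exp-concave loss on a convex body of diameter
at most $2R$. Because Theorem~\ref{thm:batch} is uniform in $\w$, it also covers
inexact minimization: an optimization error $\epsilon$ in~(\ref{eqn:erm}) adds
$3\epsilon$ to the bound.

The factor $\log n$ enters at a single place, the volume $n^{-d}$ of the shrunken
copy of $\W$. It would be interesting to know whether the bound without this factor
in~\cite{PZ} has an equally short proof.

\appendix

\section*{Appendix A. Proof of Lemma~\ref{lem:path}}

The point $\w_{i+1}$ is the projection of $\w_i-\eta_1\M_i^{-1}\vv_i$ onto $\W$ in
the norm $\|\cdot\|_{\M_i}$. Projecting does not increase the distance to $\w_*$, and
$\|\uu_i\|_{\M_i}^2=\|\uu_i\|_{\M_{i-1}}^2+q_i$. Hence
\[
\|\uu_{i+1}\|_{\M_i}^2\leq\|\uu_i\|_{\M_{i-1}}^2-2\eta_1Y_i
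+\eta_1^2G^2\,\x_i^{\top}\M_i^{-1}\x_i .
\]
Since $\M_{i-1}=\M_i-\x_i\x_i^{\top}$,
\[
\x_i^{\top}\M_i^{-1}\x_i=1-\frac{\det\M_{i-1}}{\det\M_i}
\leq\log\frac{\det\M_i}{\det\M_{i-1}}.
\]
Sum over $i$ and use $\|\uu_1\|_{\M_0}^2\leq aR^2$, $\det\M_0=a^d$ and
$\det\M_n\leq(\mathrm{tr}\,\M_n/d)^d\leq(a+n/d)^d$. \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:conditional}}

If $\x=\mathbf 0$ almost surely, both sides equal $1$. Otherwise
(\ref{eqn:assumption}) forces $\theta\leq G^2$. Put $V=\E_ir_i^2$, so that
$\theta\,\E_iq_i\leq V$ by~(\ref{eqn:assumption}).

We first bound the mean of $Y_i$. The tangent to $e^{-2\lambda f(\cdot,z_i)}$ at
$\w_i$, evaluated at $\w_*$, gives $e^{2\lambda X_{\w_i}(z_i)}\leq 1+2\lambda r_i$.
Together with $r_i\leq 2GR$, this shows $-1<2\lambda r_i\leq 4/3$. On that interval
$\log(1+u)\leq u-u^2/4$, because the right side minus the left has derivative
$u(1-u)/(2+2u)$ and is nonnegative at $u=0$ and $u=4/3$. Thus
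$X_{\w_i}(z_i)\leq r_i-3r_i^2/(2C)$. Using $1/\eta_1\leq\theta/C$, we obtain
\[
\E_iY_i\geq\Ex(\w_i)+\frac{3V}{2C}-\frac{V}{2C}=\Ex(\w_i)+\frac VC .
\]

Next we bound its size. Since $q_i\leq 4R^2$ and $GR\leq C/9$,
\[
\E_i\left(\frac{q_i}{2\eta_1}\right)^2\leq\frac{\theta R^2}{C^2}\,V\leq\frac{V}{81},
\qquad |Y_i|\leq 2GR+\frac{2G^2R^2}{C}\leq C .
\]
The triangle inequality in $L^2$ now gives $\E_iY_i^2\leq(10/9)^2V\leq\frac43V$.
Finally, $e^{-u}\leq 1-u+\frac34u^2$ for $|u|\leq 1$, so
\[
\E_ie^{-Y_i/C}\leq 1-\frac{\Ex(\w_i)}{C}-\frac{V}{C^2}+\frac{V}{C^2}
=1-\frac{\Ex(\w_i)}{C},
\]
as claimed. \qed

\end{document}
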